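\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thesection}{\arabic{section}}
\newcommand{\X}{\overline{X}}
\newcommand{\Y}{\overline{Y}}
\newcommand{\Z}{\overline{Z}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\D}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}
\title{The Least Leakage of Every Set of Messages in a Slotted Wiretap Channel with a Key Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shah and Sharma showed that old messages, used as keys, can hide a fixed number of recent messages on a degraded wiretap channel at rates close to the Shannon capacity. We find the least leakage rate of every finite set of messages, for every buffer size, on every discrete memoryless wiretap channel with positive secrecy capacity. The messages are independent and uniform, each is decoded in its own slot, and their rate lies strictly between the secrecy capacity and the Shannon capacity. The least leakage is the shortfall of a simple queue, and one code approaches it for all sets at once. This gives the exact capacity for a given secrecy window and buffer size. With unbounded buffers, one code of large fixed slot length hides every set, even an infinite one, that occupies at most a fraction $\alpha$ of each initial segment of slots, provided $\alpha$ is below a threshold which we show is sharp. Finally, on a slow fading Gaussian channel with a fixed power policy and bounded receiver SNR, the least leakage can be approached with no knowledge of the eavesdropper's gains.
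\end{abstract}

\begin{IEEEkeywords}
Physical layer security, wiretap channel, key buffer, strong secrecy, privacy amplification
\end{IEEEkeywords}

\section{Introduction}

Wyner \cite{wyner} showed that channel noise can hide a message sent by Alice to Bob from an eavesdropper, Eve, whose channel is degraded. Csisz\'ar and K\"orner \cite{ck} found the trade-off between rate and equivocation for general channels. To hide all the data, Alice must lower her rate from the Shannon capacity $C$ to the secrecy capacity $C_s$. A shared key recovers part of this loss, and Kang and Liu \cite{kang} found the capacity for every key rate.

The loss can also be avoided if the messages need not all be secret jointly. In secure multiplex coding \cite{kyo}, several messages share a codeword and each is hidden by the others. Matsumoto and Hayashi \cite{mh}, \cite{hm} obtained the leakage of every subset of the messages in that model, using random invertible linear maps. A similar notion for networks is studied in \cite{cohen}. In these works the messages are encoded together and decoded together. Sequential encoding under a leakage constraint is considered in \cite{gos}, where the decoder waits until the end of the transmission.

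Key buffers are used in \cite{khalil} and \cite{gungor} to protect delay limited traffic against fading. For known gains, \cite{gungor} gives a buffer size that suffices for a given outage probability. For unknown gains of Eve, it extracts keys from long groups of slots using their statistics.

The work closest to ours is that of Shah and Sharma \cite{ss}; see also \cite{sps}, \cite{ssmac}. They store past messages in a buffer and use the oldest as one-time pads. Their main theorem concerns a degraded channel with $C_s>0$. It states that rates close to $C$ are achievable while, at every late enough time, the last $N$ messages are jointly secret from all that Eve has received so far. Here $N$ is any fixed number. The theorem says nothing about other sets of messages, and the scheme does not hide a message jointly with its key. The proposed buffer holds about $NC$ bits per channel use of a slot, and the waiting time diverges as the rate approaches $C$. Neither is shown to be necessary. The bound on Bob's error probability grows with time, so the scheme is restarted periodically.

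In this paper we keep the assumption of independent uniform messages and prove the following. The first three results hold for any discrete memoryless wiretap channel with $C_s>0$. The rate is $R\in(C_s,C)$, and $s$ is the largest equivocation rate at rate $R$.
\begin{itemize}
\item We find the least leakage rate of every finite set of messages for every buffer size (Theorem~\ref{main}). One code approaches all these minima, against Eve's past and future outputs, and needs no restart. The converse holds even for a code designed for the one set in question.
\item To hide any $N$ messages, consecutive or not, the threshold for the buffer size is $N(R-s)$ and the threshold for the waiting time is $N(R-s)/s$ slots. This gives a single-letter capacity for the criterion of \cite{ss} with a finite buffer (Corollary~\ref{window}).
\item With unbounded buffers and $\alpha<s/R$, one code hides every set that contains at most $\alpha k$ of the first $k$ messages for all $k$. The total leakage is exponentially small in the slot length, even for infinite sets. This is impossible for $\alpha>s/R$ (Theorem~\ref{infinite}).
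\item The leakage formula extends to slow Gaussian fading with a fixed power policy and bounded SNR at Bob. The code uses neither Eve's gains nor their distribution (Theorem~\ref{fading}).
\end{itemize}

In our scheme the buffer holds linear combinations of past messages, and no stored bit is assigned to a particular message. The idea of absorbing weak randomness into a finite state comes from sponge constructions \cite{sponge} and online extractors \cite{dodis}. We also use privacy amplification \cite{bbcm} in the R\'enyi form of Hayashi \cite{hayashi}, and Schulman's tree codes \cite{schulman}. The main new step is Lemma~\ref{precoder}. It shows that one linear machine with finite error propagation makes full use of the buffer for every set of messages.

Section~\ref{model} gives the model and the coding scheme. Section~\ref{dmc} treats discrete memoryless channels and Section~\ref{awgn} treats fading. Section~\ref{concl} concludes, and the lemmas are proved in Section~\ref{proofs}.

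Logarithms are to base 2. An interval $[i,k]$ is a nonempty finite set of consecutive slots. We write $W_A=(W_k)_{k\in A}$, and an overline marks the vector of channel symbols in one slot. For a discrete $J$, $p(J|Z)$ is the posterior probability of the true value of $J$ given $Z$. Bit strings are vectors over $\F$.

\section{Channel Model and Problem Statement}\label{model}

The channel $p(y,z|x)$ is memoryless, has finite alphabets and has no feedback. Bob receives $Y$ and Eve receives $Z$. Let $C=\max I(X;Y)$ and $C_s=\max[I(V;Y)-I(V;Z)]$, the latter over Markov chains $V\to X\to(Y,Z)$. We assume $C_s>0$. For $0\le R\le C$ put
\begin{equation}
\Gamma(R)=\sup\{I(V;Y|U)-I(V;Z|U):\ U\to V\to X\to(Y,Z),\ I(V;Y)\ge R\}.
\end{equation}
This function is nonincreasing, and it is concave by time sharing. Also $\Gamma(0)=\Gamma(C_s)=C_s$ and $\Gamma(C)\ge0$. So on $(C_s,C)$ it is continuous and $0<\Gamma(R)<R$. We consider rates in this range, since below $C_s$ ordinary wiretap coding suffices.

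We use the direct part of the Csisz\'ar--K\"orner theorem \cite{ck} in the following form. For $C_s<R<C$, $\epsilon>0$ and large $n$, there is a block code of length $n$, with a stochastic encoder, for a uniform message of $\lfloor nR\rfloor$ bits, whose error probability is at most $\epsilon$ and whose equivocation at Eve is at least $n(\Gamma(R)-\epsilon)$.

Time is divided into slots $k=1,2,\ldots$ of $n$ channel uses. The messages $W_k\in\F^{r_k}$ are independent and uniform. A code has rate $R$ if $r_k=r=\lfloor nR\rfloor$ for all $k$.

In slot $k$, Alice uses $W_k$, her buffer content $B_{k-1}$ and fresh private randomness to produce $\X_k$ and $B_k$. Bob uses $\Y_k$ and his buffer content to compute an estimate $\widehat W_k$ and his new buffer content. These maps may depend on $k$ and are known to Eve. Both buffers start from a constant, so there is no initial key.

A buffer has \emph{size} $b$ if at each time it takes at most $2^{nb}$ values. An unbounded buffer may hold the whole past. We put $P_e=\sup_k\Pr(\widehat W_k\ne W_k)$.

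The \emph{leakage} of a set $A$ of slots is $I(W_A;\ZZ)$, where $\ZZ=(\Z_1,\Z_2,\ldots)$. It equals the supremum over $K$ of $I(W_{A\cap[1,K]};\Z_{[1,K]})$. The criterion of \cite{ss}, with a limit on the buffer, is the following.

\begin{defn}
$C(N,b)$ is the supremum of the rates for which there are $k_0$ and codes with buffers of size $b$ such that, as $n\to\infty$, $P_e\to0$ and $\frac1nI(W_{[k+1,k+N]};\Z_{[1,k+N]})\to0$ for every $k\ge k_0$.
\end{defn}

We also need to protect parts of messages. A \emph{demand} is a finitely supported sequence $a=(a_k)$ with $a_k\ge0$ and $\lfloor na_k\rfloor\le r_k$. It selects the first $\lfloor na_k\rfloor$ bits $S_k$ of $W_k$. We write $S(a)=(S_k)_{k\ge1}$, and $|a|$ for the number of nonzero $a_k$. At rate $R$, a finite set $A$ is identified with the demand $a_k=R\,\mathbf 1\{k\in A\}$.

Fix $b$ and numbers $s_k\ge0$. For an interval $D$ let $b_D=0$ if $1\in D$, and $b_D=b$ otherwise.

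\begin{defn}
The \emph{shortfall} of a demand $a$ is
\begin{equation}\label{Lambda}
\Lambda(a)=\max_{\D}\sum_{D\in\D}\Big[\sum_{k\in D}(a_k-s_k)-b_D\Big],
\end{equation}
where $\D$ ranges over finite, possibly empty, families of disjoint intervals. The demand is \emph{$\delta$-admissible} if
\begin{equation}\label{adm}
\sum_{k\in D}(a_k-s_k+\delta)\le b_D
\end{equation}
for every interval $D$ whose last slot has positive demand.
\end{defn}

Condition \eqref{adm} is a token bucket constraint \cite{cruz}. To interpret \eqref{Lambda}, take an initially empty queue that receives $s_k$ units in slot $k$, serves as much of $a_k$ as it can, and keeps at most $b$ units for the next slot. During $D$ it serves at most $b_D+\sum_{k\in D}s_k$, so its total unserved demand is at least $\Lambda(a)$. The proof of Lemma~\ref{trim}, with $\delta=0$, gives equality.

\subsection*{Encoder}

The buffer consists of $L$ registers $B_k^1,\ldots,B_k^L$ of $w=\lfloor nb/L\rfloor$ bits each, with $B_0=0$. In slot $k$ Alice solves
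\begin{equation}\label{out}
W_k=M_kJ_k+M_k'B_{k-1}
\end{equation}
for the \emph{index} $J_k\in\F^{r_k}$, and sends $J_k$ with a block code. She then sets
\begin{equation}\label{state}
B_k^l=F_k^l\,(J_k,B_{k-1}^1,\ldots,B_{k-1}^{l-1}),\qquad l=1,\ldots,L.
\end{equation}
Here $M_k$, $M_k'$ and $F_k^l$ are fixed binary matrices, and $M_k$ is invertible.

The map from $W_{[1,k]}$ to $J_{[1,k]}$ is a bijection. Hence, whatever the matrices are, the indices are uniform and the pairs $(J_k,\Z_k)$ are independent across slots.

\subsection*{Decoder}

Bob decodes the index and applies \eqref{out} and \eqref{state} to his estimate. By induction on $l$, the register $B_k^l$ depends only on the last $l$ indices. So $\widehat W_k=W_k$ whenever the last $L+1$ indices are decoded correctly. Thus $P_e$ is at most $L+1$ times the largest error probability of the block codes.

\section{Leakage and Capacity of the Wiretap Channel}\label{dmc}

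In this section $s_k=s=\Gamma(R)$ for all $k$.

\begin{thm}\label{main}
Let $0<C_s<R<C$, $0\le b<\infty$ and $\delta>0$. There are $\gamma,\epsilon>0$ such that the following hold for all large $n$.

(a) There is a code of rate $R$, with both buffers of size $b$ and $P_e\le2^{-\gamma n}$, such that every finite set $A$ satisfies
\begin{equation}\label{upper}
I(W_A;\ZZ)\le n\big(\Lambda(A)+\delta|A|\big),
\end{equation}
and every $\delta$-admissible finite set $A$ satisfies
\begin{equation}\label{strong}
I(W_A;\ZZ)\le|A|\,2^{-\gamma n}.
\end{equation}

(b) For every code of rate $R$ with $P_e\le\epsilon$ and at least one buffer of size $b$, every finite set $A$ satisfies
\begin{equation}\label{lower}
I(W_A;\ZZ)\ge n\big(\Lambda(A)-\delta|A|\big).
\end{equation}
\end{thm}

\begin{proof}
Let $\eta=\min\{s/2,\ \delta s/(4R)\}$, so that $\eta<\delta$.

(a) Lemma~\ref{slot} gives a block code with exponentially small error probability and
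\[
\E[p(J_k|\Z_k)^\rho]\le2^{-\rho n(s-\eta/8)}
\]
for a fixed $\rho\in(0,1]$. Use it in the scheme of Section~\ref{model}. By Lemma~\ref{precoder}, there are a constant $L$ and a choice of matrices such that
\begin{equation}\label{key}
I(S(a');\ZZ)\le|a'|\,2^{-\gamma n}\quad\text{for every $\eta$-admissible demand }a'.
\end{equation}
This proves \eqref{strong}. The bound on $P_e$ follows after decreasing $\gamma$.

Now let $A$ be any finite set and $a$ its demand. Lemma~\ref{trim} gives an $\eta$-admissible $a'\le a$ and a family $\D$ of disjoint intervals, of total length $\ell$ say, with
\[
0\le\sum_k(a_k-a_k')\le\sum_{D\in\D}\Big[\sum_{k\in D}(a_k-s+\eta)-b_D\Big]\le\Lambda(A)+\eta\ell.
\]
The sum over $\D$ is also at most $R|A|-(s-\eta)\ell$. Therefore $\ell\le2R|A|/s$ and $\eta\ell\le\delta|A|/2$. The messages $W_A$ consist of $S(a')$ and at most $n\sum_k(a_k-a_k')+|A|$ other bits. By \eqref{key},
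\[
I(W_A;\ZZ)\le n\Lambda(A)+n\delta|A|/2+2|A|,
\]
which gives \eqref{upper} for large $n$.

(b) Lemma~\ref{interval} shows that, for small $\epsilon$ and large $n$, every interval $D$ satisfies
\begin{equation}\label{equiv}
H(W_D|\Z_D)\le n\big(b_D+(s+\eta)|D|\big).
\end{equation}
Let $\D$ attain the maximum in \eqref{Lambda}. Its total length is at most $R|A|/s$, because $\Lambda(A)\ge0$. Let $A'$ be the part of $A$ covered by $\D$. Then
\[
I(W_A;\ZZ)\ge I(W_{A'};\ZZ)\ge r|A'|-\sum_{D\in\D}H(W_D|\Z_D)\ge n\Lambda(A)-|A|-n\eta R|A|/s,
\]
and \eqref{lower} follows.
\end{proof}

\begin{cor}\label{window}
Let $C_s>0$, $N\ge1$ and $0\le b<\infty$.

(a) Let $C_s<R<C$ and let $k_0\ge0$ be an integer. If $N(R-s)<\min\{b,k_0s\}$, there are codes of rate $R$ with buffers of size $b$ for which $P_e$ and the leakage of every set of at most $N$ slots after slot $k_0$ are exponentially small in $n$, uniformly in the set. If $N(R-s)>\min\{b,k_0s\}$, then for all codes of rate $R$ with buffers of size $b$ and $P_e\to0$, the leakage of $[k_0+1,k_0+N]$ grows linearly in $n$.

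(b) The capacity is
\begin{equation}\label{cap}
C(N,b)=\sup_{U\to V\to X\to(Y,Z)}\min\Big\{I(V;Y),\ I(V;Y|U)-I(V;Z|U)+\frac bN\Big\}.
\end{equation}
\end{cor}

\begin{proof}
(a) Choose $\delta\in(0,s)$ with $N(R-s+\delta)\le\min\{b,k_0(s-\delta)\}$. Let $D$ be an interval containing $x\ge1$ slots of the set. Then $|D|\ge x$, and $|D|\ge k_0+x$ if $1\in D$. In both cases \eqref{adm} holds, so \eqref{strong} applies. For the second claim, the intervals $[k_0+1,k_0+N]$ and $[1,k_0+N]$ show that the shortfall is at least $N(R-s)-\min\{b,k_0s\}$. Now use \eqref{lower} with small $\delta$.

(b) Call the right side $f$. Then $C_s\le f\le C$. Rates below $C_s$ are achievable by wiretap coding in each slot. If $C_s<R<f$, then $N(R-s)<b$, and part (a) applies with $k_0$ large.

If $f<R<C$, then $s+b/N\le f<R$. By \eqref{equiv} with small $\eta$, $\frac1nI(W_D;\Z_D)$ stays bounded away from zero for every interval $D$ of length $N$. So $R$ is not achievable. Finally, no rate above $C$ is achievable, and an achievable rate can be lowered by replacing message bits with private random bits. Hence $C(N,b)=f$.
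\end{proof}

Expression \eqref{cap} is the capacity found in \cite{kang} for a shared key of rate $b/N$. Thus the buffer is worth exactly such a key, although none is supplied. Taking $b\ge NC$ gives $C(N,b)=C$, which is the main theorem of \cite{ss} without degradedness.

As an example, let Bob's channel be noiseless and binary, and let Eve's erase each bit with probability $0.9$. Then $s=0.9$. At every rate $R<1$, a buffer of $10n$ bits hides any $100$ messages sent after slot $12$. The estimate in \cite{ss} is about $100n$ bits for the latest $100$ messages, with a waiting time that diverges as $R\to1$.

The bound \eqref{strong} grows with $|A|$. With unbounded buffers this dependence can be removed.

\begin{thm}\label{infinite}
Let $0<C_s<R<C$ and $0<\alpha\le1$, and let the buffers be unbounded. Call a nonempty set $A$, finite or infinite, \emph{$\alpha$-sparse} if $|A\cap[1,k]|\le\alpha k$ for all $k$.

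(a) If $\alpha<s/R$, there is $\gamma>0$ such that for every large $n$ some code of rate $R$ has $P_e\le2^{-\gamma n}$ and
\[
I(W_A;\ZZ)\le2^{-\gamma n\min A}\quad\text{for every $\alpha$-sparse }A.
\]

(b) If $\alpha>s/R$, there are $\epsilon>0$ and an $\alpha$-sparse $A$ such that, for large $n$, every code of rate $R$ with $P_e\le\epsilon$ has $I(W_A;\ZZ)=\infty$.
\end{thm}

\begin{proof}
(a) Choose $\eta>0$ so small that $R'=R/(1-\eta)<C$ and
\[
\kappa:=\sigma-\alpha R-\eta C/2>0,\qquad\text{where }\sigma=(1-\eta)(\Gamma(R')-2\eta).
\]
Define the index $J_k\in\F^r$ and a check word $Q_k$ of $\omega=\lfloor\eta nC/2\rfloor$ bits by
\begin{equation}\label{tree}
W_k=M_kJ_k+M_k'J_{[1,k-1]},\qquad Q_k=F_kJ_{[1,k]},
\end{equation}
with $M_k$ invertible. Again the indices are independent and uniform.

Split each slot into two minislots. The first has $\lfloor(1-\eta)n\rfloor$ channel uses and carries $J_k$ with the code of Lemma~\ref{slot}. For large $n$, Eve's output $\Z_k'$ in this minislot satisfies
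\begin{equation}\label{sigma}
\E[p(J_k|\Z_k')^\rho]\le2^{-\rho n\sigma}.
\end{equation}
The second carries $Q_k$ at rate at most $C/2$, with exponentially small maximal error probability \cite{gallager}.

Given $A$, let $O_k=(W_k,Q_k)$ if $k\in A$, and $O_k=Q_k$ otherwise. Let $\nu_k$ be the number of bits in $O_k$, and put
\[
\Delta_k(A)=\nu_k-H(O_k|O_{[1,k-1]},\Z'_{[1,k]}).
\]
Lemma~\ref{treelemma} provides matrices with two properties for every $k$:
\begin{enumerate}
\item[(i)] $\Delta_k(A)\le2^{-\rho\kappa nk/3}$ for every $\alpha$-sparse $A$.
\item[(ii)] If two index sequences of length $k$ first differ in slot $i$, their pairs (index, check word) differ in at least $\chi(k-i+1)$ slots, where $\chi=\omega/(2r+2\omega)$.
\end{enumerate}

For secrecy, let $K\ge k_1=\min A$. The outputs of the second minislots are noisy versions of the check words, so we may give Eve the check words instead. The pair $(O_{[1,k]},\Z'_{[1,k]})$ is independent of $\Z'_{[k+1,K]}$. The chain rule therefore gives
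\begin{align*}
H(W_{A\cap[1,K]}|\Z'_{[1,K]},Q_{[1,K]})
&\ge H(O_{[k_1,K]}|O_{[1,k_1-1]},\Z'_{[1,K]})-(K-k_1+1)\omega\\
&=r\,|A\cap[1,K]|-\sum_{k=k_1}^K\Delta_k(A).
\end{align*}
Let $K\to\infty$. By (i), the leakage is at most $2^{-\rho\kappa nk_1/4}$ for large $n$.

Bob first decodes each minislot separately. At time $k$ he picks the index sequence whose pairs disagree with these decisions in the fewest slots, and applies \eqref{tree}. Call a slot bad if either decision in it is wrong. Given all earlier slots, the new index is uniform, so the slot is bad with probability at most some exponentially small $p_n$.

Suppose Bob's sequence first errs in slot $i$, and let $\ell=k-i+1$. By (ii), at least $\chi\ell/2$ slots of $[i,k]$ are bad. Hence
\[
P_e\le\sum_{\ell\ge1}2^\ell p_n^{\chi\ell/2}.
\]
This is exponentially small, since $\chi$ tends to a positive constant.

(b) Take $A$ with $|A\cap[1,K]|=\lfloor\alpha K\rfloor$ for all $K$, and $0<\eta<\alpha R-s$. For $D=[1,K]$, Lemma~\ref{interval} needs no assumption on the buffers. It gives $I(W_A;\ZZ)\ge r\lfloor\alpha K\rfloor-nK(s+\eta)$. For large $n$ this tends to infinity with $K$.
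\end{proof}

\section{AWGN Slow Fading Channel With No CSI of the Eavesdropper}\label{awgn}

We now let
\[
\Y_k=\sqrt{H_k}\,\X_k+\overline N_{1k},\qquad \Z_k=\sqrt{G_k}\,\X_k+\overline N_{2k},
\]
where the noises are white and Gaussian with variances $\sigma_1^2$ and $\sigma_2^2$. Alice and Bob learn $H_k$ at the start of slot $k$, and Eve knows all the gains. We fix a power policy $P(\cdot)$ and require $\E\|\X_k\|^2\le nP(H_k)$. Put
\[
c_k=\frac12\log\Big(1+\frac{H_kP(H_k)}{\sigma_1^2}\Big),\quad
e_k=\frac12\log\Big(1+\frac{G_kP(H_k)}{\sigma_2^2}\Big),\quad
s_k=[c_k-e_k]^+.
\]
The gains are arbitrary sequences subject to $c_k\le\bar c$ for a constant $\bar c$. All probabilities and information quantities are computed for fixed gain sequences. Shortfall and admissibility refer to these $s_k$.

\begin{thm}\label{fading}
Fix the policy $P$, $\bar c<\infty$, $0\le b<\infty$ and $\delta>0$.

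(a) There is $\gamma>0$ such that for all large $n$ there is a code, not depending on $(G_k)$, with the following properties. Both buffers have size $b$, the length $r_k$ is determined by $H_k$, $n(c_k-\delta)\le r_k\le nc_k$, and $P_e\le2^{-\gamma n}$. For all gain sequences, all $K$ and all demands $a$ supported in $[1,K]$,
\[
I(S(a);\ZZ)\le n(\Lambda(a)+\delta K).
\]
If $a$ is $\delta$-admissible, then $I(S(a);\ZZ)\le|a|\,2^{-\gamma n}$.

(b) Let $a$ be supported in $[1,K]$. Every code with $r_k\le n\bar c$ and at least one buffer of size $b$, even one designed for the given gain sequences and demand, satisfies
\[
I(S(a);\ZZ)\ge n\Lambda(a)-K(2+n\bar cP_e).
\]
\end{thm}

\begin{proof}
(a) Let $\theta=\delta/64$. Round $c_k$ down to a multiple $c_k'$ of $\theta$, and set $r_k=\lfloor n[c_k'-\theta]^+\rfloor$. For each of the finitely many values $c'>\theta$, fix a code of this size, with $\|x\|^2\le n$ for all codewords and with exponentially small error probability at SNR $2^{2c'}-1$ \cite{gallager}. Alice uses the scheme of Section~\ref{model} and scales her codeword by $\sqrt{P(H_k)}$. If $r_k=0$ she sends zero. Bob decodes by minimum distance, so a higher SNR does not increase his error probability.

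We next strengthen Eve so that only finitely many types of slot occur. If $e_k>\bar c$, we give her $J_k$ and assign the slot the value $s'=0$. Otherwise we raise her SNR until $e_k$ is rounded up to a multiple $e'$ of $\theta$, and assign $s'=[c'-e'+2\theta]^+$. In both cases $s'\ge s_k$, and her true output is a degraded version of the new one. We claim that, for some $\rho\in(0,1]$ and all large $n$, every type satisfies
\begin{equation}\label{gauss}
\E[p(J|\Z)^\rho]\le2^{-\rho n(s'-4\theta)}.
\end{equation}

This is trivial if $s'\le4\theta$. Otherwise normalize so that $\Z=\sqrt g\,x_J+\overline N$, with unit noise and $g=2^{2e'}-1$. Let $f(z|j)$ and $f(z)$ be the conditional and marginal densities of $\Z$. Let $\varphi$ be the density of $n$ independent $\mathcal N(0,1+g)$ variables. Then
\[
p(J|\Z)=2^{-r}\,\frac{f(\Z|J)}{\varphi(\Z)}\,\frac{\varphi(\Z)}{f(\Z)}.
\]
The last ratio has mean one, so it exceeds $2^{n\theta/4}$ with probability at most $2^{-n\theta/4}$. Since $\|x_J\|^2\le n$,
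\[
\log\frac{f(\Z|J)}{\varphi(\Z)}\le ne'+\frac{g(n-\|\overline N\|^2)+2\sqrt g\,\langle x_J,\overline N\rangle}{2(1+g)\ln2}.
\]
By the Gaussian and chi-square tail bounds, the fraction exceeds $n\theta/4$ with exponentially small probability. So $p(J|\Z)\le2\cdot2^{-n(s'-7\theta/2)}$ outside an event of probability at most $2^{-\gamma'n}$, for some $\gamma'>0$ common to all types. Any $\rho\in(0,1]$ with $\rho s'\le\gamma'$ for all types now gives \eqref{gauss}.

Apply Lemma~\ref{precoder} with $\delta/2$ in place of $\delta$, noting that $4\theta=(\delta/2)/8$. Since $s'\ge s_k$, every demand $a'$ that is $\delta/2$-admissible for $(s_k)$ leaks at most $|a'|2^{-\gamma n}$ bits. For a general $a$, Lemma~\ref{trim} gives such an $a'\le a$ with $\sum_k(a_k-a_k')\le\Lambda(a)+\delta K/2$. Hence $I(S(a);\ZZ)\le n(\Lambda(a)+\delta K/2)+2K$, which proves (a).

(b) Let $D$ be an interval, and $B$ the content of the limited buffer just before $D$. As in the first paragraph of the proof of Lemma~\ref{interval},
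\[
H(W_D|\Y_D,B)\le|D|(1+n\bar cP_e).
\]
Neither this entropy nor $H(W_D|\Z_D,B)$ depends on the joint law of the two noises in $D$. We may therefore assume that in each slot the weaker output is physically degraded from the stronger. Then
\[
I(W_D;\Y_D|\Z_D,B)\le\sum_{k\in D}I(\X_k;\Y_k|\Z_k)\le n\sum_{k\in D}s_k.
\]
The first inequality holds because the channel is memoryless. The second is the Gaussian wiretap bound $I(\X_k;\Y_k|\Z_k)\le n[c_k-e_k]^+$ under the power constraint \cite{lh}. Thus
\[
H(W_D|\Z_D)\le nb_D+n\sum_{k\in D}s_k+|D|(1+n\bar cP_e).
\]
The maximum in \eqref{Lambda} is attained by a family inside $[1,K]$. Sum over this family as in the proof of Theorem~\ref{main}(b).
\end{proof}

Suppose now that the gain pairs are i.i.d.\ as in \cite{ss}, that $P$ is the water-filling policy, and that $c_k\le\bar c$ and $\E s_1>0$. The average rate in (a) is then within $\delta$ of Bob's ergodic capacity. Let $b>N\bar c$, and fix any $N$ slots after slot $k_0$. If their messages violate \eqref{adm}, then some interval ending in one of these slots has length at least $\min\{k_0,(b-N\bar c)/\delta\}$, and the average of $s_k$ over it is below $\delta+N\bar c/k_0$. By the strong law of large numbers, the probability of this event tends to zero as $\delta\to0$ and $k_0\to\infty$. Outside it the $N$ messages are strongly secret. In \cite{ss}, the case of unknown gains of Eve is treated only for fast fading with known statistics.

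\section{Conclusions}\label{concl}

For independent uniform messages at a rate between $C_s>0$ and $C$, the least leakage rate of a finite set of messages is the shortfall of a queue with input rate $\Gamma(R)$ and storage $b$. Alice does not need to know which set matters, because one code is asymptotically optimal for all of them. With unbounded buffers, $\Gamma(R)/R$ is the threshold for the fraction of the stream that can be hidden forever. In the fading model of Section~\ref{awgn}, Alice does not need to know Eve's gains either. Our matrices are found by random selection, and we leave explicit constructions open.

\section{Appendix: Proofs of Lemmas}\label{proofs}

We use two standard facts from privacy amplification \cite{bbcm}, \cite{hayashi}. Let $J$ be a random binary vector, $T$ an observation, and $\Phi$ a random linear map into $\F^\nu$ independent of $(J,T)$. Then
\begin{equation}\label{hash}
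\nu-H(\Phi J|T,\Phi)\le\E_{J,T}\log\sum_jp(j|T)\,2^\nu\Pr\nolimits_\Phi\big(\Phi(j-J)=0\big).
\end{equation}
Indeed, the left side equals $\E\log\sum_jp(j|T)2^\nu\mathbf 1\{\Phi j=\Phi J\}$, and we apply Jensen's inequality to the average over $\Phi$. Also, since $(1+x)^\rho\le1+x^\rho$ for $x\ge0$ and $0<\rho\le1$,
\begin{equation}\label{log}
\log\Big(1+\sum_ix_i\Big)\le\frac1{\rho\ln2}\sum_ix_i^\rho\qquad(x_i\ge0).
\end{equation}

The first lemma strengthens an equivocation bound by repeating a code, in the manner of \cite{mw}.

\begin{lem}\label{slot}
Let $0<C_s<R<C$ and $\eta>0$, and let $n,r\to\infty$ with $r/n\to R$. There are $\gamma>0$ and $\rho\in(0,1]$ such that, for large $n$, some block code of length $n$ with a stochastic encoder sends a uniform $J\in\F^r$ with error probability at most $2^{-\gamma n}$ and
\[
\E[p(J|\Z)^\rho]\le2^{-\rho n(\Gamma(R)-\eta)}.
\]
\end{lem}

\begin{proof}
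Write $s=\Gamma(R)$. Choose $R'\in(R,C)$ with $R'-R\le\eta/8$ and $\Gamma(R')\ge s-\eta/8$. By the Csisz\'ar--K\"orner theorem, fix an inner code of length $n_0$ with $r_0=\lfloor n_0R'\rfloor$ message bits, error probability at most $\epsilon$ and equivocation at least $n_0(s-\eta/4)$. We take $\epsilon$ small and $n_0$ large, so that $(1-4\epsilon)r_0-1>n_0R$.

Use the inner code independently $t=\lfloor n/n_0\rfloor$ times to send a uniform $J'\in\F^{tr_0}$, and fill the remaining positions with a fixed letter. At most $2^{t+4\epsilon tr_0}$ vectors have $4\epsilon t$ or fewer nonzero blocks. A random subspace of dimension $r$ contains a given nonzero vector with probability at most $2^{r-tr_0}$. So for large $n$ some such subspace contains none of these vectors except zero. Let $T$ be the coset of this subspace that contains $J'$. It takes $2^{tr_0-r}\le2^{n\eta/5}$ values.

Each of the following events has exponentially small probability:
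\begin{itemize}
\item more than $2\epsilon t$ inner blocks are decoded wrongly;
\item $p(J'|\Z)>2^{-n(s-\eta/3)}$;
\item $p(T|\Z)<2^{-n\eta/3}$.
\end{itemize}
For the first two, apply Hoeffding's inequality to sums of $t$ bounded i.i.d.\ variables. The third has probability at most $2^{n\eta/5-n\eta/3}$. Outside these events, Bob recovers $J'$ if he knows $T$, and
\[
p(J'|\Z,T)=p(J'|\Z)/p(T|\Z)\le2^{-n(s-2\eta/3)}.
\]

Fix a coset given which the union of the three events has probability at most $2^{-\gamma n}$, and label its elements by $\F^r$. This is the code. With $\rho=\min\{1,\gamma/s\}$ we get $\E[p(J|\Z)^\rho]\le2^{-\rho n(s-2\eta/3)}+2^{-\gamma n}\le2^{-\rho n(s-\eta)}$ for large $n$.
\end{proof}

\begin{lem}\label{precoder}
Fix $b\ge0$, $\delta>0$, $\rho\in(0,1]$, $\bar c<\infty$, a positive integer $L\ge8b/\delta$, and a finite set of slot types $\tau$ with values $s(\tau)\ge0$. Suppose that, for each large $n$, type $\tau$ specifies a length $r(\tau)\le n\bar c$ and a channel from a uniform $J\in\F^{r(\tau)}$ to Eve with
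\begin{equation}\label{moment}
\E[p(J|\Z)^\rho]\le2^{-\rho n(s(\tau)-\delta/8)}.
\end{equation}
Then there is $\gamma>0$ such that, for large $n$, the matrices in \eqref{out} and \eqref{state} can be chosen as functions of $k$ and $r_k$ alone so that
\[
I(S(a);\ZZ)\le|a|\,2^{-\gamma n}
\]
for every sequence of types $(\tau_k)$ and every demand $a$ that is $\delta$-admissible for $s_k=s(\tau_k)$.
\end{lem}

\begin{proof}
Regard \eqref{out} and \eqref{state} as a linear machine with inputs $J_k$ and outputs $W_k$. Fix an integer $m>2b/\delta$. For each residue of $k$ modulo $m$ and each possible length $r_k$, draw $M_k$ uniformly from the invertible matrices, and $M_k'$ and $F_k^l$ uniformly from all matrices. All draws are independent. In particular, any $m$ consecutive slots have independent matrices.

\emph{Step 1: the state seldom returns to zero.} Feed the machine a fixed input sequence $d$, and denote its states by $\beta_k$. Let $D=[u,v]$ with $u>1$. Suppose that $d_{u-1}\ne0$ and that $d$ vanishes on $D$. We claim that, conditionally on the matrices of the slots before $u-1$,
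\begin{equation}\label{collapse}
\Pr(\beta_{v-1}=0)\le2^{2L}\,2^{-nb+n\delta|D|/8},
\end{equation}
provided the machine runs for at most $m$ slots in all.

Put $h=v-u$. Since $wL\ge nb-L$ and $w\le n\delta/8$, it suffices to prove the bound $2^{L-w(L-h)}$. We may assume $w\ge1$ and $h<L$.

The state $\beta_{u-1}$ is uniform, because $d_{u-1}\ne0$. Suppose a state has exactly $z<L$ leading zero registers and the next input is zero. By \eqref{state}, the first $z+1$ registers of the next state are zero, and the others are independent and uniform. A zero state stays zero under zero input. So the number of leading zero registers of $\beta_{v-1}$ is distributed as
\[
\min\{L,\ h+g_0+\cdots+g_h\},
\]
where the $g_i$ are independent and $\Pr(g_i\ge x)=2^{-wx}$ for integers $x\ge0$. There are $\binom Lh\le2^L$ ways to write $L-h$ as an ordered sum of $h+1$ nonnegative integers. A union bound over them proves the claim.

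\emph{Step 2: short runs.} Start the machine from the zero state in any slot and run it for $K\le m$ slots, renumbered $1,\ldots,K$. Let $a$ be a $\delta/2$-admissible demand for this run. Put $\nu_k=\lfloor na_k\rfloor$ and $\nu=\sum_k\nu_k$. Let $\Phi$ be the linear map from the inputs to the demanded bits. For fixed matrices, the \emph{deficiency} of the run is $\Delta=\nu-H(\Phi J_{[1,K]}|\Z_{[1,K]})\ge0$. We bound its mean.

Fix an input $d$. Call slot $k$ \emph{silent} if $d_k=0$ and $\beta_{k-1}=0$. Condition on all the matrices $F_k^l$. This fixes the states and leaves the outputs of different slots independent. The output of a slot that is not silent is uniform if $\beta_{k-1}\ne0$, and is uniform on the nonzero vectors otherwise. In both cases its first $\nu_k$ bits vanish with probability at most $2^{-\nu_k}$. Therefore
\begin{equation}\label{silent}
2^\nu\Pr(\Phi d=0)\le\E\prod_{k\text{ silent}}2^{na_k}.
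\end{equation}

Consider each maximal run of zeros of $d$ that contains a silent slot with positive demand. Take the interval from the start of that run to the last such slot. These intervals are disjoint and cover all silent slots with positive demand. Each such interval $D=[u,v]$ has $a_v>0$ and $d_D=0$. Moreover either $u=1$, or else $d_{u-1}\ne0$ and $\beta_{v-1}=0$. If there are no such intervals, the product in \eqref{silent} is one.

We sum over the possible families of intervals. For each family, apply \eqref{collapse} to the intervals with $u>1$ from left to right. This is allowed because the event for an earlier interval is determined before slot $u-1$. We get
\[
2^\nu\Pr(\Phi d=0)\le1+\sum_{\D}\prod_{D\in\D}\mathbf 1\{d_D=0\}\,2^{2L}\,2^{n(\sum_{k\in D}(a_k+\delta/8)-b_D)}.
\]
Here $\D$ ranges over the nonempty families of disjoint intervals of $[1,K]$ whose last slots have positive demand. There are at most $3^m$ of these.

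Substitute this in \eqref{hash}, with $d=j-J_{[1,K]}$. The posterior of the indices is a product over the slots. So the sequences $j$ that agree with the true indices on a given set of slots have total posterior probability $\prod_kp(J_k|\Z_k)$, the product being over that set. Hence
\[
\E\Delta\le\E\log\Big(1+\sum_\D\prod_{D\in\D}\xi_D\Big),\qquad
\xi_D=2^{2L}\,2^{n(\sum_{k\in D}(a_k+\delta/8)-b_D)}\prod_{k\in D}p(J_k|\Z_k).
\]
By \eqref{moment} and $\delta/2$-admissibility,
\[
\E\xi_D^\rho\le2^{2L}\,2^{\rho n(\sum_{k\in D}(a_k-s_k+\delta/4)-b_D)}\le2^{2L-\rho n\delta/4}.
\]
This is at most one for large $n$. The variables $\xi_D$ of disjoint intervals are independent, so \eqref{log} gives
\[
\E\Delta\le\frac{3^m}{\rho\ln2}\,2^{2L-\rho n\delta/4}.
\]

For given matrices, $\Delta$ depends only on the starting slot modulo $m$, the length $K$, the types and the integers $\nu_k$. The number of such configurations is polynomial in $n$. Sum the last bound over those that arise from $\delta/2$-admissible demands. For large $n$, we obtain one choice of matrices for which all of them have $\Delta\le2^{-\gamma n}$, with $\gamma=\rho\delta/5$. Fix these matrices.

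\emph{Step 3: arbitrary demands.} Let $a$ be $\delta$-admissible. Since $S(a)$ is uniform,
\begin{equation}\label{chain}
I(S(a);\ZZ)=\sum_{k:a_k>0}\big[\nu_k-H(S_k|S_{[1,k-1]},\ZZ)\big].
\end{equation}
Fix $k$ with $a_k>0$. We first find an interval $[i,k]$ of at most $m$ slots on which $a$, renumbered from $i$, is $\delta/2$-admissible. If $k\le m$, take $i=1$.

Otherwise, for $k-m\le v\le k$, put
\[
x(v)=\sum_{j=k-m+1}^{v}(a_j-s_j+\delta/2).
\]
Then $x(k-m)=0$, while \eqref{adm} gives $x(k)\le b-m\delta/2<0$. So $x$ attains its maximum at some point $i-1<k$. For an interval $[i,v]$ with $v\le k$, the required inequality is $x(v)-x(i-1)\le0$, which holds. For an interval that starts after $i$, it follows from \eqref{adm}.

Let $\widetilde S_i,\ldots,\widetilde S_k$ be the demanded outputs of the machine started from the zero state in slot $i$ with inputs $J_i,\ldots,J_k$. By linearity, each $S_j-\widetilde S_j$ is a function of $J_{[1,i-1]}$, and so is $S_{[1,i-1]}$. Using the independence of the slots,
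\[
H(S_k|S_{[1,k-1]},\ZZ)\ge H(S_k|S_{[i,k-1]},J_{[1,i-1]},\ZZ)=H(\widetilde S_k|\widetilde S_{[i,k-1]},\Z_{[i,k]}).
\]
The deficiency of this short run is the sum over $j\in[i,k]$ of the nonnegative terms $\nu_j-H(\widetilde S_j|\widetilde S_{[i,j-1]},\Z_{[i,k]})$. So the $k$th term of \eqref{chain} is at most that deficiency, which is at most $2^{-\gamma n}$ by Step 2.
\end{proof}

\begin{lem}\label{trim}
Let $\delta\ge0$ and let $a$ be a demand supported in $[1,K]$. There are a $\delta$-admissible demand $a'\le a$ and a family $\D$ of disjoint intervals of $[1,K]$ such that
\[
\sum_k(a_k-a_k')\le\sum_{D\in\D}\Big[\sum_{k\in D}(a_k-s_k+\delta)-b_D\Big].
\]
\end{lem}

\begin{proof}
Put $q_0=0$, and define recursively
\[
a_k'=\min\{a_k,[q_{k-1}+s_k-\delta]^+\},\qquad y_k=q_{k-1}+s_k-\delta-a_k',\qquad q_k=\min\{b,y_k\}.
\]
We allow $q_k$ to be negative. For $D=[i,k]$, the recursion gives
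\begin{equation}\label{queue}
y_k\le b_D+\sum_{j\in D}(s_j-\delta-a_j').
\end{equation}
If $a_k'>0$, then $y_k\ge0$. So $a'$ is $\delta$-admissible.

If $a'=a$, take $\D$ empty. Otherwise let $k$ be the last slot with $a_k'<a_k$. Then $y_k\le0$. Let $i\le k$ be the largest index with $i=1$ or $q_{i-1}=b$. We have $q_j=y_j$ for $i\le j<k$, so \eqref{queue} is an equality for $D=[i,k]$. Consequently
\[
\sum_{j\in D}(a_j-a_j')\le\sum_{j\in D}(a_j-s_j+\delta)-b_D.
\]
Put $D$ in $\D$, and repeat with the last slot before $i$ in which $a'$ and $a$ differ, until none is left. Adding the inequalities proves the lemma.
\end{proof}

\begin{lem}\label{interval}
Let $0<C_s<R<C$ and $\eta>0$. There is $\epsilon>0$ such that, for all large $n$, every code of rate $R$ with $P_e\le\epsilon$ and at least one buffer of size $b$ satisfies
\[
H(W_D|\Z_D)\le n\big(b_D+(\Gamma(R)+\eta)|D|\big)
\]
for every interval $D$. If $1\in D$, no assumption on the buffers is needed.
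\end{lem}

\begin{proof}
Let $B$ be the content of the limited buffer just before $D$, or a constant if $1\in D$. Then $H(B)\le nb_D$, and $B$ is independent of $W_D$. If $1\in D$ or the buffer is Bob's, his estimates in $D$ are functions of $(B,\Y_D)$. If the buffer is Alice's, Bob's earlier outputs are conditionally independent of $(W_D,\Y_D)$ given $B$. They can then be added to the conditioning without changing $H(W_D|\Y_D,B)$. In every case, Fano's inequality applied to each message gives
\[
H(W_D|\Y_D,B)\le|D|(1+rP_e).
\]

Put $\ell=n|D|$ and $\zeta=1/n+\epsilon R$, so that this entropy is at most $\ell\zeta$. We now follow the converse in \cite{ck}. Number the channel uses in $D$ from $1$ to $\ell$, and let $t$ be uniform among them and independent of all else. Set
\[
U=(t,B,Y_1^{t-1},Z_{t+1}^{\ell}),\qquad V=(U,W_D),\qquad(X,Y,Z)=(X_t,Y_t,Z_t).
\]
Then $U\to V\to X\to(Y,Z)$, because the channel is memoryless and has no feedback. The chain rule gives
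\[
\ell I(V;Y)\ge I(W_D;\Y_D|B)\ge\ell(R-2\zeta).
\]
The Csisz\'ar sum identity \cite[Lemma 7]{ck} gives
\[
I(W_D;\Y_D|B)-I(W_D;\Z_D|B)=\ell\,[I(V;Y|U)-I(V;Z|U)].
\]
The right side is therefore at most $\ell\,\Gamma(R-2\zeta)$. Hence
\[
H(W_D|\Z_D)\le H(B)+H(W_D|\Z_D,B)\le nb_D+\ell\big(\zeta+\Gamma(R-2\zeta)\big).
\]
The lemma follows from the continuity of $\Gamma$ at $R$.
\end{proof}

\begin{lem}\label{treelemma}
For all large $n$, the matrices in \eqref{tree} can be chosen so that properties (i) and (ii) in the proof of Theorem~\ref{infinite} hold for every $k$.
\end{lem}

\begin{proof}
Let $d$ be a nonzero index sequence of length $k$ whose first nonzero entry is in slot $i$. Put $\ell(d)=k-i+1$. Let $\mathrm{wt}(d)$ be the number of slots $j\le k$ with $(d_j,F_jd_{[1,j]})\ne0$. Define $\Psi_0=0$ and
\[
\Psi_k=\sum_{d\ne0}2^{\omega\ell(d)/2-(r+\omega)\mathrm{wt}(d)}.
\]
By linearity, $\Psi_k\le1$ implies (ii).

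We choose the matrices slot by slot. Suppose those before slot $k$ are fixed and $\Psi_{k-1}\le1$. Draw $M_k$, $M_k'$ and $F_k$ independently and uniformly, with $M_k$ invertible.

A nonzero prefix extended by $d_k=0$ keeps its weight with probability $2^{-\omega}$. In all other cases an extension raises the weight by one. Adding the sequences with zero prefix, we get
\[
\E\Psi_k\le2^{\omega/2}\Psi_{k-1}\big(2^{-\omega}+2^r2^{-r-\omega}\big)+2^r2^{\omega/2-r-\omega}\le3\cdot2^{-\omega/2}.
\]
So for large $n$, $\Psi_k\le1$ with probability greater than $1/2$.

Next fix an $\alpha$-sparse $A$, and abbreviate $J=J_{[1,k]}$, $O=O_{[1,k-1]}$ and $Z'=\Z'_{[1,k]}$. The law of $(J,O,Z')$ does not depend on the new matrices. The linear map $J\mapsto O_k$ sends any fixed nonzero vector to zero with probability at most $2^{-\nu_k}$. Also $p(J|O,Z')=p(J|Z')/p(O|Z')$, since $O$ is a function of $J$. Use \eqref{hash}, then \eqref{log} with exponent $\rho/2$, and then the Cauchy--Schwarz inequality:
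\[
\E\Delta_k(A)\le\E\log\big(1+2^{\nu_k}p(J|O,Z')\big)
\le\frac3\rho\,2^{\rho\nu_k/2}\sqrt{\E[p(J|Z')^\rho]\ \E[p(O|Z')^{-\rho}]}.
\]
The first expectation under the root is at most $2^{-\rho n\sigma k}$, by \eqref{sigma}. The second is at most $2^{\rho(\nu_1+\cdots+\nu_{k-1})}$ by Jensen's inequality, because $\E[1/p(O|Z')]$ is at most the number of values of $O$. Sparsity gives $\nu_1+\cdots+\nu_k\le nk(\alpha R+\eta C/2)$. Hence
\[
\E\Delta_k(A)\le\frac3\rho\,2^{-\rho\kappa nk/2}.
\]

The quantity $\Delta_k(A)$ depends on $A$ only through $A\cap[1,k]$, which has at most $2^k$ values. By Markov's inequality, with probability at least $1/2$ every $\alpha$-sparse $A$ has
\[
\Delta_k(A)\le\frac6\rho\,2^k\,2^{-\rho\kappa nk/2}\le2^{-\rho\kappa nk/3}.
\]
The last step holds for all $k\ge1$ once $n$ exceeds a constant. So some choice of the matrices of slot $k$ gives both (i) and $\Psi_k\le1$, and the induction continues.
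\end{proof}

\begin{thebibliography}{99}
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 3, 1978.
\bibitem{kang} W. Kang and N. Liu, ``Wiretap channel with shared key,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.
\bibitem{kyo} D. Kobayashi, H. Yamamoto, and T. Ogawa, ``Secure multiplex coding to attain the channel capacity in wiretap channels,'' arXiv:cs/0509047.
\bibitem{mh} R. Matsumoto and M. Hayashi, ``Secure multiplex coding with a common message,'' arXiv:1101.4036.
\bibitem{hm} M. Hayashi and R. Matsumoto, ``Secure multiplex coding with dependent and non-uniform multiple messages,'' arXiv:1202.1332.
\bibitem{cohen} A. Cohen, A. Cohen, M. M\'edard, and O. Gurewitz, ``Secure multi-source multicast,'' arXiv:1702.03012.
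\bibitem{gos} H. Ghourchian, T. J. Oechtering, and M. Skoglund, ``Secure block joint source-channel coding with sequential encoding,'' arXiv:2305.06038.
\bibitem{khalil} K. Khalil, O. O. Koyluoglu, H. El Gamal, and M. Youssef, ``Opportunistic secrecy with a strict delay constraint,'' arXiv:0907.3341.
\bibitem{gungor} O. Gungor, J. Tan, C. E. Koksal, H. El Gamal, and N. B. Shroff, ``Secrecy outage capacity of fading channels,'' arXiv:1112.2791.
\bibitem{ss} S. M. Shah and V. Sharma, ``Enhancing secrecy rates in a wiretap channel,'' arXiv:1505.01374.
\bibitem{sps} S. M. Shah, S. Parameswaran, and V. Sharma, ``Previous messages provide the key to achieve Shannon capacity in a wiretap channel,'' arXiv:1404.5945.
\bibitem{ssmac} S. M. Shah and V. Sharma, ``Enhancing secrecy rate region for recent messages for a slotted multiple access wiretap channel to Shannon capacity region,'' arXiv:1505.02085.
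\bibitem{sponge} G. Bertoni, J. Daemen, M. Peeters, and G. Van Assche, ``Duplexing the sponge: Single-pass authenticated encryption and other applications,'' in \emph{Proc. Selected Areas in Cryptography}, 2011.
\bibitem{dodis} Y. Dodis, S. Guo, N. Stephens-Davidowitz, and Z. Xie, ``Online linear extractors for independent sources,'' in \emph{Proc. Conf. Information-Theoretic Cryptography}, 2021.
\bibitem{bbcm} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, 1995.
\bibitem{hayashi} M. Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 6, 2011.
\bibitem{schulman} L. J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\bibitem{cruz} R. L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, no. 1, 1991.
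\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{lh} S. K. Leung-Yan-Cheong and M. E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 4, 1978.
\bibitem{mw} U. Maurer and S. Wolf, ``Information-theoretic key agreement: From weak to strong secrecy for free,'' in \emph{Proc. EUROCRYPT}, 2000.
\end{thebibliography}

\end{document}
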